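# Weisfeiler and Lehman take no shortcut: an all-or-nothing law for tensor grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

A grammar of algebraic operations defines a Graph Neural Network (GNN). We determine when this network reaches a given level of the Weisfeiler-Lehman (WL) hierarchy, and show that failure cannot be repaired cheaply. We consider all finite grammars of tensor contractions, of any order, whose rules may test equality and adjacency among their indices. For every $k\ge2$, such a grammar is at least as expressive as $(k+1)$-WL if and only if every graph of treewidth at most $k$ is a minor of the index graph of one of its derivations. This condition is decidable. If it fails, reaching $(k+1)$-WL on $n$-node graphs requires a stack of $\Omega(n)$ such networks. The bound holds even if each network has unbounded depth and width, and networks that pass on only node and edge features are not counted. As an application, G²N² needs $\Theta(n)$ layers with dense matrix products to match 3-WL, however many sparse layers it is given.

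## 1 Introduction

Geerts [1] showed that a fragment of the matrix language MATLANG separates exactly the same graphs as 3-WL. Piquenot et al. [2] turned this into a design method: write a context-free grammar for the fragment, remove redundant rules, and translate the remaining rules into a layer. Their model, G²N², is as expressive as 3-WL. They propose applying the method to tensors of higher order, and pruning further rules to save computation. Two questions follow.

The first is *which grammars reach a given WL level*. Computing all homomorphism counts of treewidth at most $k$ suffices for $(k+1)$-WL [3, 4]. It is not clear that this is necessary, because a family of counts can determine counts outside the family. Counts from 2-degenerate graphs determine isomorphism [3]. The phenomenon occurs even for minor-closed families, by Kristjánsson's refutation of a conjecture of Roberson [5] (see [6]).

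The second is *whether an expensive rule can be used sparingly*. Replacing dense matrix products by sparse ones loses 3-WL power [7]. One might hope to recover it by inserting a few dense layers, or by stacking a few strong modules of another kind. Lower bounds on the number of WL rounds do not exclude this, since a single module may itself have unbounded depth.

We answer both questions for grammars whose rules may test equality and adjacency among their indices. Our contributions are:

- **(i)** a decidable, necessary and sufficient condition for reaching $(k+1)$-WL, for every $k\ge 2$ and every tensor order;
- **(ii)** a linear lower bound on the length of a stack, for every grammar that fails the condition;
- **(iii)** the tight bound $\Theta(n)$ on the number of dense layers that G²N² needs to match 3-WL.

Section 2 defines tensor grammars and stacks. Section 3 proves the main theorem, with two propositions deferred to the appendices. Section 4 applies it to architecture design.

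## 2 From MATLANG and Weisfeiler-Lehman to tensor grammars and stacks

Input graphs are finite, simple and undirected. We number the hierarchy as in [2], so $(k+1)$-WL is equivalent to the folklore test $k$-FWL. By [3, 4], it separates two graphs if and only if some graph of treewidth at most $k$ has different numbers of homomorphisms into them. The same holds with node labels.

**Definition 1 (Tensor grammar).** A tensor grammar $\Gamma$ has finitely many variables, each with an order, and finitely many rules

$$X(\mathbf i_0)\ \to\ \sum_{W\setminus \mathbf i_0} c(W)\,Y_1(\mathbf i_1)\cdots Y_q(\mathbf i_q),\qquad q\ge0 .$$

Here $W$ is a finite ordered set of indices ranging over the nodes, and each $\mathbf i_j$ is a tuple of distinct indices of $W$. The factors $Y_j(\mathbf i_j)$ are the *slots*, and $c$ is a placeholder for a *test*.

Fix $t\ge2$ with $t\ge |W|$ for all rules. A *colouring* $\chi$ colours the node tuples of length at most $t$, with colours comparable across graphs. The initial colouring $\chi_{\rm in}$ records equalities and adjacencies among the entries.

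A *word over $\chi$* is a finite derivation tree, starting at any variable, in which each occurrence of $c$ is replaced by a real function of the colour of $W$. It evaluates to a tensor on every graph.

For example, the matrix and Hadamard products of G²N² are

$$M(i,j)\to\sum_l M(i,l)M(l,j),\qquad M(i,j)\to M(i,j)M(i,j),$$

with constant tests.

A network that applies the rules and takes linear combinations of channels computes linear combinations of words. Conversely, every word is computed by such a network. Pointwise MLPs on a variable $X$ are covered by including the rules $X\to X\odot X$ and $X\to c$, since on any two given graphs a pointwise function agrees with a polynomial.

**Definition 2 (Skeleton).** The *skeleton* of a derivation is the following graph. Take a clique on $W$ for each rule application, and identify the output indices of each application with the indices of the slot that it fills. The grammar is *$k$-universal* if every graph of treewidth at most $k$ is a minor of some skeleton.

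The derivation tree is a rooted tree decomposition of its skeleton. Its bags $\beta_\mu$ are cliques of size at most $t$. We write $S_\mu$ for the output indices at a tree node $\mu$. Except at the root, $S_\mu$ is the intersection of $\beta_\mu$ with the parent bag.

**Definition 3 (Blocks and stacks).** A tuple is *local* if its entries are contained in one node or one edge.

- A *dense block* refines $\chi$ by appending to the colour of each tuple $\mathbf u$ the values of all words over $\chi$ on all tuples formed from entries of $\mathbf u$.
- A *local block* appends only the values on local tuples.

A *stack* is a finite sequence of blocks applied to $\chi_{\rm in}$. It *separates* two graphs if some final colour occurs a different number of times in them.

One block thus subsumes every network built from $\Gamma$, of any depth and width. Between blocks, arbitrary functions of the outputs become available as tests.

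## 3 From a tensor grammar to the all-or-nothing law

**Theorem 1 (All-or-nothing law).** *Let $k\ge2$, and let $\Gamma$ be a tensor grammar with tests, as in Definition 1.*

1. *If $\Gamma$ is $k$-universal, one dense block separates every pair of graphs that $(k+1)$-WL separates.*
2. *Otherwise there is $\gamma>0$, depending on $\Gamma$, $k$ and $t$, with the following property. For every large $n$, there are two graphs with $n$ nodes and $O(n)$ edges that are separated by $(k+1)$-WL but by no stack with at most $\gamma n$ dense blocks. The number of local blocks is unrestricted.*
3. *Given $\Gamma$ and $k$, it is decidable which case holds.*

Parts 1 and 3 follow quickly from known results. Part 2 takes three steps: **(1)** extracting a minor from any derivation that covers a large $k$-tree, **(2)** chaining parity gadgets built on that $k$-tree, and **(3)** showing that a dense block advances by at most one link of the chain.

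### 3.1 From skeletons to $(k+1)$-WL

*Proof of part 1.* Let $H$ be a minor of a skeleton, and fix a minor model. Every edge of the skeleton lies in a bag. Put equality tests on the edges inside branch sets, and an adjacency test on one edge representing each edge of $H$. The entries of the resulting word sum to $n^j\hom(H,G)$, where $j$ is the number of unused vertices.

Two graphs that one block does not separate therefore have the same size and the same counts from all graphs of treewidth at most $k$. ∎

*Proof of part 3.* Courcelle and Sénizergues [8] proved that the finite set of excluded minors of a minor-closed set of graphs can be computed from a hyperedge replacement grammar generating that set.

Such a grammar for the minors of skeletons is obtained from $\Gamma$ by performing deletions and contractions inside the rules. Each variable records which of its output indices are deleted or identified. Loops and parallel edges are allowed freely.

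Treewidth is minor-monotone, so $\Gamma$ is $k$-universal exactly when all the excluded minors have treewidth greater than $k$. ∎

### 3.2 From covers to $k$-tree minors

We define $k$-trees $T(b,h)$ as follows. The graph $T(b,0)$ consists of a $k$-clique $f$, its *base*, and a *top* vertex $v$ adjacent to all of $f$. Its *faces* are the $k$ cliques $f-u+v$ with $u\in f$. To obtain $T(b,h)$, glue $b$ copies of $T(b,h-1)$ by their bases onto each face. The tops of these copies are the *children* of $v$.

Every permutation of the base extends to an automorphism. Every graph of treewidth at most $k$ is a subgraph of a $k$-tree, and hence of $T(b,b)$ for large $b$.

Put
$$m=5k^2b^2t,\qquad B=T(m,b+1),$$
and let $o$ be the top of $B$. For $C\subseteq V(B)$, let $N(C)$ be the set of neighbours of $C$ outside $C$.

**Proposition 2.** *Let $F$ have a rooted tree decomposition whose bags $\beta_\mu$ are cliques of size at most $t$. Let $S_\mu$ be the intersection with the parent bag, or any subset of the bag if $\mu$ is the root. Let $\psi$ be a partial map from $V(F)$ to $V(B)$. Suppose that sets $C_\mu\subseteq V(B)$ satisfy*

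$$C_\mu\cap\psi(S_\mu)=\emptyset,\qquad N(C_\mu)\subseteq\psi(S_\mu),\tag{C1}$$

$$C_\mu\subseteq\psi(\beta_\mu)\ \cup\bigcup_{\mu'\text{ child of }\mu}C_{\mu'}.\tag{C2}$$

*If some $C_\mu$ contains $o$ or a child of $o$, then $T(b,b)$ is a minor of $F$.*

The proof is in Appendix A. The conditions describe a search strategy as in the cops and robber game [9]. The strategy need not be monotone: it may drop a vertex of $B$ and later represent it by a different vertex of $F$. We link these representatives by Menger's theorem, and use the large branching of $B$ to keep the links disjoint.

### 3.3 From a missing minor to a pair of graphs

From now on, $\Gamma$ is not $k$-universal. Fix $b$ such that no skeleton has $T(b,b)$ as a minor.

**The gadget.** Let $\Lambda$ be $T(m,b+2)$ with every edge subdivided once. It has treewidth at most $k$, since $k\ge2$. Deleting the last generation of $T(m,b+2)$ leaves $B$. We call the vertices of $B$ the *hubs* of $\Lambda$. Each hub has at least $m$ neighbours in $\Lambda$.

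**The equations.** Choose a prime $p\ge|V(\Lambda)|$ and view $V(\Lambda)$ as a subset of $\mathbb F_p$. Take a copy $g=(i,r,s)$ of $\Lambda$ for each *level* $i\in\{1,\dots,\ell\}$ and each $r,s\in\mathbb F_p$.

Gadget $g$ has a bit $x_{g,e}$ for each edge $e$ and, if $i<\ell$, an *output* bit $y_g$. If $i>1$, its vertex $v$ has the *key*

$$\operatorname{key}(g,v)=y_{(i-1,\;v,\;rv+s)} .$$

Fix one pair $q^*=(g,v)$ at level $\ell$. For $\varepsilon\in\mathbb F_2$, associate with each pair $(g,v)$ the equation

$$\sum_{e\ni v}x_{g,e}+\operatorname{key}(g,v)+[v=o]\,y_g=\varepsilon\,[(g,v)=q^*]\tag{1}$$

over $\mathbb F_2$, omitting undefined terms. Two lines of $\mathbb F_p^2$ meet in at most one point, so:

> **(K)** The keys of a gadget are distinct, and two gadgets share at most one bit.

**The graphs.** The graph $G_\varepsilon$ has one node for each equation and each satisfying assignment of its bits. The nodes of one equation form a *site*. Nodes in different sites are adjacent if the equations share a bit and the assignments agree on it.

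To make the sites recognisable, list them as $s_1,\dots,s_J$. Add a path $a_0a_1\cdots a_J$, join $a_j$ to all of $s_j$, and add one node adjacent to the whole path. Each added node is a site with no bits.

The two graphs have the same number of nodes, and have $O(\ell)$ nodes and edges. Padding with isolated nodes, also sites with no bits, gives exactly $n$ nodes with $\ell=\Omega(n)$.

**Proposition 3.** *For large $\ell$, $(k+1)$-WL separates $G_0$ and $G_1$.*

*Proof.* The node adjacent to the whole path is the only one whose degree grows with $\ell$. Among its neighbours, $a_0$ is the only one of degree two. Colour refinement therefore identifies each $a_j$ and each site $s_j$, so we may use sites as node labels.

Define a labelled graph $H_g$ by induction on the level. Start with $\Lambda$, labelling $v$ by $(g,v)$. For each $v$ with key $y_h$, add a fresh copy of $H_h$ and one edge from $v$ to its vertex $(h,o)$. The added edges are bridges, so $H_g$ has treewidth at most $k$.

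Consider a label-preserving homomorphism $H_g\to G_\varepsilon$. By induction, the images of the vertices $(g,v)$ give all their keys the value $0$. They also agree on the edge bits. Summing (1) over $v$ gives $y_g=0$ if the level is below $\ell$, which continues the induction.

For the gadget containing $q^*$, the same sum gives $0=\varepsilon$. Its graph $H_g$ thus has no homomorphism to $G_1$. The zero assignments give one to $G_0$. ∎

### 3.4 From one block to a stack

We now define colourings $\kappa_1,\dots,\kappa_\ell$ that bound what a stack can know. Sets are added modulo 2. For a set $Q$ of equations, $\partial Q$ is the set of bits occurring in an odd number of them. At *stage $i$*, a bit is *public* if it occurs in an equation of level below $i$.

A stage-$i$ *probe* on a tuple of sites $(s_1,\dots,s_d)$ is a pair $(\lambda,Q)$ such that:

- $\lambda=(\lambda_1,\dots,\lambda_d)$, where $\lambda_j$ is a set of bits of $s_j$;
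- $Q$ is a set of equations of level at least $i$, and every hub equation in $Q$ is one of the $s_j$;
- $\lambda_1+\dots+\lambda_d+\partial Q$ contains only public bits.

On a tuple $\mathbf u$ of $G_\varepsilon$ with these sites, the probe has the value

$$\sum_j\sum_{x\in\lambda_j}u_j(x)+\varepsilon\,[q^*\in Q].\tag{2}$$

The probes form a vector space, on which (2) is linear. The colour $\kappa_i(\mathbf u)$ consists of the sites of $\mathbf u$ and the values of all stage-$i$ probes. We use four properties.

**(P1)** The colour $\kappa_i(\mathbf u)$ determines $\chi_{\rm in}(\mathbf u)$, because probes with $Q=\emptyset$ compare shared bits. It also determines $\kappa_i$ on every tuple formed from entries of $\mathbf u$.

**(P2)** For $i<\ell$, the colouring $\kappa_{i+1}$ refines $\kappa_i$. Deleting the level-$i$ equations from $Q$ turns a stage-$i$ probe into a stage-$(i+1)$ probe with the same value.

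**(P3)** The tuples of a given colour are exactly the solutions of the affine system that prescribes all probe values. Indeed, the equation of a site $s$ says that one particular probe has value $0$. This probe uses all bits of $s$, with $Q=\{s\}$ if the level of $s$ is at least $i$, and $Q=\emptyset$ otherwise.

**(P4)** The colouring $\kappa_\ell$ does not separate $G_0$ and $G_1$. The two systems of (P3) have the same matrix. A dependency among their rows sums to a probe with $\lambda=0$. Then $\partial Q$ contains no edge bit, so $Q$ is a union of whole gadgets. A gadget has more than $t$ hubs, so $Q=\emptyset$. Solvability therefore does not depend on $\varepsilon$, and neither does the number of solutions.

**Proposition 4.** *Let $w$ be a word over $\kappa_i$, and let $\mathbf u,\mathbf u'$ be tuples, each in $G_0$ or $G_1$. Then $w(\mathbf u)=w(\mathbf u')$ in each of these cases:*

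- *(a) $i<\ell$ and $\kappa_{i+1}(\mathbf u)=\kappa_{i+1}(\mathbf u')$;*
- *(b) the tuples are local and $\kappa_i(\mathbf u)=\kappa_i(\mathbf u')$.*

The proof is in Appendix B. By Proposition 2, a word cannot derive the output of a level-$i$ gadget. These outputs are the keys of the next level, and unknown keys prevent any useful precomputation at later levels.

*Proof of Theorem 1, part 2.* By (P1), $\kappa_1$ refines $\chi_{\rm in}$. Suppose that $\kappa_i$ refines the current colouring on the two graphs. Every word over the current colouring is then a word over $\kappa_i$.

By Proposition 4, (P1) and (P2), the result of a local block is still refined by $\kappa_i$. For $i<\ell$, the result of a dense block is refined by $\kappa_{i+1}$.

Hence $\kappa_\ell$ refines the result of every stack with at most $\ell-1$ dense blocks. By (P4), no such stack separates $G_0$ and $G_1$. Proposition 3 and $\ell=\Omega(n)$ complete the proof. ∎

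### 3.5 Discussion: the law in the WL literature

**Positioning w.r.t. iteration bounds.** Fürer [10] proved a linear lower bound for WL rounds. Lichter, Ponomarenko and Schweitzer [11] proved one for walk refinement, where each step evaluates arbitrarily long matrix products. For large dimension, superlinear bounds on ordinary rounds are known [12, 13]. Each of these results concerns a specific refinement step. Theorem 1 covers every step given by a tensor grammar that is not already complete.

Our graphs descend from the parity construction of Cai, Fürer and Immerman [14]. The use of layered XOR systems and expansion follows [12, 13]. The new ingredient is a gadget that forces a prescribed minor in the skeleton.

**Positioning w.r.t. homomorphism indistinguishability.** Neuen [15] showed that $(k+1)$-WL determines no homomorphism count of treewidth above $k$. This tells us when a model is *bounded by* WL, whereas we determine when it *reaches* WL. Reading parity certificates as search strategies is in the spirit of [5, 15, 16].

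The proof of part 2 uses only the bound on bag size and the excluded minor. It therefore also applies to the minor closure of any class of chordal graphs, where excluding a minor bounds the clique size. For $k\ge2$, homomorphism counts from such a class determine the $(k+1)$-WL type if and only if the class contains all graphs of treewidth at most $k$.

## 4 Applications

### Q1: Which rules does a grammar of order $k$ need?

**Corollary 5.** *Let $k\ge2$, and suppose that all variables of $\Gamma$ have order at most $k$. If one block of $\Gamma$ reaches $(k+1)$-WL, then some rule has at least $k+1$ indices and at least $k$ slots of order $k$.*

*Proof.* Take a clique $\sigma$ of size $k+1$. For each $k$-subset $f$, add $t+1$ vertices with neighbourhood $f$. This graph $H$ has treewidth $k$, so by Theorem 1 it is a minor of a skeleton. The derivation tree induces a tree decomposition of $H$ with bags of size at most $t$. Each adhesion has size at most the order of the corresponding variable.

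Some tree node $\mu$ contains $\sigma$, so its rule has at least $k+1$ indices. For each $f$, one of its added vertices is absent from the bag of $\mu$. That vertex lies beyond a tree edge at $\mu$ whose adhesion contains $f$, and hence equals $f$. This gives $k+1$ distinct tree edges, at least $k$ of which lead to slots. ∎

In particular, no finite grammar of matrix contractions reaches 4-WL. For $k\ge3$, pairwise contractions of order-$k$ tensors do not reach $(k+1)$-WL. Nakamura and Uezato [17] prove a related lower bound on the order for Boolean queries.

### Q2: How many dense layers does G²N² need?

Allow G²N² arbitrary pointwise functions, as well as transposition. Call a layer *sparse* if each of its matrix–matrix products has a factor masked by $A+I$, where $A$ is the adjacency matrix. Call it *dense* otherwise. Masked factors may be learned, and matrix–vector products are unrestricted. Sparse layers can simulate the localised folklore tests of [7].

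**Corollary 6.** *Let depth, width and weights depend on $n$. The least number of dense layers with which such a network separates all pairs of $n$-node graphs separated by 3-WL is $\Theta(n)$. The lower bound holds on graphs with $O(n)$ edges.*

*Proof.* Consider the grammar

$$M(i,j)\to c(i,j)\ \Big|\ M(j,i)\ \Big|\ M(i,j)M(i,j)\ \Big|\ \sum_l c(i,j,l)\,M(i,l),$$

with tests allowed in every rule. By Corollary 5 and Theorem 1, it is not 2-universal. Represent vectors as diagonal matrices. The last rule provides row sums and products with any matrix determined by the current colouring.

Take a run of sparse layers whose input is determined by the current colouring. On two given graphs, all its matrices remain linear combinations of words, provided that we insert local blocks. Indeed, a masked factor or a vector becomes a function of the colouring after one local block, and can then be used as a test.

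One dense block records the output of the run, and another simulates a dense layer. A network with $r$ dense layers is thus dominated by a stack with $2r+1$ dense blocks. Theorem 1 gives $r=\Omega(n)$.

Conversely, one layer with one-hot channels simulates a round of 2-FWL. Döring and Neuen [18] proved that 2-FWL stabilises in $O(n)$ rounds. ∎

### Q3: Can modules of higher order shorten the stack?

By Theorem 1, they can make it sublinear only if they are already complete. Two large families never are.

- **Linear grammars** have at most one slot per rule, and include walk refinement. Their skeletons have bounded pathwidth, so they exclude some tree as a minor.
- **Networks of fixed depth** are grammars whose only recursion is the Hadamard rule. Their skeletons have bounded treedepth, so they exclude some path as a minor.

Both statements hold at every tensor order. Moreover, a finite union of non-universal grammars on disjoint variables is non-universal, since it misses $T(b,b)$ for large $b$. Any fixed finite collection of these modules therefore needs $\Omega(n)$ dense blocks to reach even 3-WL.

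## 5 Conclusion

A tensor grammar with equality and adjacency tests either contains every pattern of treewidth at most $k$, or stays a linear number of dense blocks away from $(k+1)$-WL. An algorithm can tell which. A grammar reduction can therefore be checked for preserving a target WL level, and a reduction that loses this level cannot be repaired by a few full WL layers.

Two questions remain open. Without equality tests, the lower bound still applies when the skeletons miss a graph of treewidth at most $k$, but we do not obtain a characterisation. For $k\ge3$, we do not know whether the linear bound can be raised to $n^{\Omega(k)}$ for every non-universal grammar.

## References

1. F. Geerts. On the expressive power of linear algebra on graphs. *Theory of Computing Systems*, 2021.
2. J. Piquenot, A. Moscatelli, M. Bérar, P. Héroux, J.-Y. Ramel, R. Raveaux, S. Adam. G²N²: Weisfeiler and Lehman go grammatical. arXiv:2303.01590.
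3. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 2010.
4. H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. ICALP 2018.
5. D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. *Journal of Combinatorial Theory B*, 2026.
6. M. Čertík. Minimum orders of clique oddomorphism counterexamples. arXiv:2610.33283.
7. B. Zhang, G. Feng, Y. Du, D. He, L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. ICML 2023.
8. B. Courcelle, G. Sénizergues. The obstructions of a minor-closed set of graphs defined by a context-free grammar. *Discrete Mathematics*, 1998.
9. P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory B*, 1993.
10. M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. ICALP 2001.
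11. M. Lichter, I. Ponomarenko, P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. LICS 2019.
12. C. Berkholz, J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler-Leman refinement steps. LICS 2016.
13. M. Grohe, M. Lichter, D. Neuen. The iteration number of the Weisfeiler-Leman algorithm. LICS 2023.
14. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
15. D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. STACS 2024.
16. D. Neuen, T. Seppelt. Distinguishing graphs by counting homomorphisms from sparse graphs. arXiv:2601.18602.
17. Y. Nakamura, Y. Uezato. A calculus of $(k-1)$-ary relations for $k$-variable first-order queries over relations of unbounded arity. arXiv:2612.24969.
18. S. Döring, D. Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364.

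## Appendix A. Proof of Proposition 2

In this appendix, "node" means a node of the decomposition tree. Call $\psi(z)$ the *label* of $z$, and say that $\mu$ *covers* the vertices of $C_\mu$.

Repeatedly contract equally labelled vertices that share a bag. This yields a minor of $F$, keeps the bags cliques, and preserves all sets $\psi(\beta_\mu)$ and $\psi(S_\mu)$. We may therefore assume that the labels in each bag are distinct.

Every vertex $v$ outside the base of $B$ is the top of a copy of $T(m,h)$ in the recursive construction. Write $f$ for the base of that copy and $\alpha$ for its other vertices. The set $\alpha$ is connected, $N(\alpha)=f$, and $B[f\cup\alpha]$ is $k$-connected.

For a node $\nu$ covering $v$, let $L(\nu,\alpha)$ consist of the nodes reached by descending from $\nu$ through nodes that each cover some vertex of $\alpha$. It includes $\nu$.

**Claim.** *Suppose that $\nu$ covers $v$, and that no node of $L(\nu,\alpha)$ covers a vertex of $f$. Let $\nu^*$ be a lowest node of $L(\nu,\alpha)$ covering $v$. Then $F$ has a model of $T(b,h)$ such that:*

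- *each base branch set contains one of the $k$ vertices of $S_\nu$ with labels in $f$;*
- *all its vertices have labels in $f\cup\alpha$, and lie in bags of $L(\nu^*,\alpha)$ or of the path from $\nu$ to $\nu^*$.*

*Proof.* We use induction on $h$. By (C1), both $\psi(S_\nu)$ and $\psi(S_{\nu^*})$ contain $f$. No child of $\nu^*$ covers $v$, so (C2) gives $v\in\psi(\beta_{\nu^*})$.

Put $\sigma=f+v$. For $u\in\sigma$, let $z_u$ be the vertex of $\beta_{\nu^*}$ labelled $u$. These vertices form a clique, and $z_v\notin S_{\nu^*}$.

Every node of $L(\nu^*,\alpha)$ other than $\nu^*$ covers a nonempty proper subset of the connected set $\alpha$. Together with (C1), this gives:

> $(*)$ Every bag of $L(\nu^*,\alpha)$ contains a label from $\alpha$.

**Step 1: models on the faces.** If $h=0$, go to Step 3. Otherwise let $f_1,\dots,f_k$ be the faces. For a child $w$ of $v$ with base $f_j$, write $\alpha_w$ for its corresponding set. Call $w$ *available* if $\alpha_w$ avoids $\psi(\beta_{\nu^*})$. Each face has at least $m-t\ge m/2$ available children.

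An available $w$ is covered by $\nu^*$, by (C1), and hence by a child $\nu_w$ of $\nu^*$, by (C2). The set $L(\nu_w,\alpha_w)$ lies in $L(\nu^*,\alpha)\setminus\{\nu^*\}$, so none of its nodes covers a vertex of $\sigma$.

Induction gives a node $\nu_w^*$ and a model $\mathcal M_w$ of $T(b,h-1)$ based at $\{z_u:u\in f_j\}$. This model contains no other vertex of $\beta_{\nu^*}$.

**Step 2: making the models disjoint.** Two of these models *conflict* if they share a vertex other than the $z_u$. The sets $\alpha_w$ are disjoint, so such a vertex has its label in $\sigma$.

Fix a face $f_j$. Let $\mathcal T_j$ be the subtree of nodes whose bags contain all $z_u$ with $u\in f_j$. It contains $\nu^*$. A *pocket* is a component of the complement of $\mathcal T_j$ lying below $\nu^*$. For an available $w$ on this face, let $R_w$ be the union of $L(\nu_w^*,\alpha_w)$ and all pockets that it meets. This is a subtree. The path from $\nu_w$ to $\nu^*_w$ lies in $\mathcal T_j\cup R_w$.

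Consider a vertex of $\mathcal M_w$ with label in $f_j$, other than the $z_u$. It occurs in no bag of $\mathcal T_j$, because labels in a bag are distinct. All its bags therefore lie in a single pocket, which is contained in $R_w$. Consequently, conflicting models have intersecting subtrees $R_w$, whether or not they belong to the same face.

We next show that each node lies in at most $t$ subtrees $R_w$ of the face $f_j$. For a node of $\mathcal T_j$, this follows from $(*)$ applied to $w$.

Now take a pocket contained in $R_w$, with top node $\mu$. This node belongs to $L(\nu_w,\alpha_w)$. If $\psi(S_\mu)$ avoided $\alpha_w$, then $\mu$ would cover all of $\alpha_w$, and (C1) would give $f_j\subseteq\psi(S_\mu)$. The parent of $\mu$ is in $\mathcal T_j$, so the vertices carrying these labels would be the $z_u$. That would put $\mu$ in $\mathcal T_j$. Hence $\psi(S_\mu)$ meets $\alpha_w$, which is possible for at most $t$ children $w$.

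Over all faces, there are at most $km$ subtrees, and each node lies in at most $kt$ of them. When two subtrees intersect, one contains the top of the other. There are thus at most $k^2tm$ conflicting pairs.

Choose $b$ available children on each face, uniformly and independently between faces. The expected number of conflicts among them is at most

$$k^2tm\,(2b/m)^2=4/5 .$$

Some choice has no conflict. Its models, together with the clique $\{z_u:u\in\sigma\}$, form a model of $T(b,h)$ based at $\{z_u:u\in f\}$.

**Step 3: linking the base.** There is nothing to do if $\nu=\nu^*$. Otherwise, let $\mu$ lie on the path from $\nu$ to $\nu^*$. The set $C_\mu\cap\alpha$ is nonempty. Its neighbourhood either contains $f$ or separates $B[f\cup\alpha]$, so it has at least $k$ vertices. Since $\mu$ covers nothing in $f$, (C1) shows that $S_\mu$ has at least $k$ vertices labelled in $f\cup\alpha$.

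Consecutive sets $S_\mu$ lie in a common clique. Deleting fewer than $k$ of these labelled vertices therefore leaves a walk through them from the $f$-labelled vertices of $S_\nu$ to $\{z_u:u\in f\}$. Menger's theorem gives $k$ disjoint paths between these two sets.

The paths lie in bags above $\nu^*$, so they can meet the model only in $S_{\nu^*}$. There the model contains only the $z_u$ with $u\in f$. Adding the paths to the base branch sets proves the claim. ∎

It remains to start the induction. Let $\sigma_0$ be the base of $B$ together with $o$. If no node covers a vertex of $\sigma_0$, some node covers a child of $o$, and the claim applies with $h=b$.

Otherwise take a lowest node $\mu$ covering a vertex $u\in\sigma_0$. Since $k\ge2$, some face of $o$ contains $u$. Choose a child $w$ of $o$ on that face with $w\notin\psi(\beta_\mu)$. By (C1) and (C2), a child of $\mu$ covers $w$. No node below $\mu$ covers a vertex of $\sigma_0$, so the claim again applies with $h=b$. ∎

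## Appendix B. Proof of Proposition 4

**Step 1: reduction to linear algebra.** Expand each test of $w$ into indicators of colours that occur in $G_0$ or $G_1$. It suffices to treat a word that prescribes one $\kappa_i$-colour on each bag of its skeleton $F$.

If the prescribed sites conflict with one another or with those of $\mathbf u$, both values are zero. Otherwise every vertex of $F$ has a site. By (P3), $w(\mathbf u)$ then counts the solutions of an affine system. The system has one unknown for each vertex of $F$ and each bit of its site. Its rows prescribe the probe values on every bag and the assignments at the output indices.

The systems for $\mathbf u$ and $\mathbf u'$ have the same matrix. It is therefore enough to show that every dependency among the rows gives the same sum of right-hand sides in both.

A dependency amounts to a probe $(\lambda^\mu,Q^\mu)$ on each bag such that $\lambda=\sum_\mu\lambda^\mu$, added vertex by vertex, vanishes outside the output indices. Put $P=\sum_\mu Q^\mu$. Up to a constant determined by the prescribed colours, the right-hand sides sum to expression (2) for $(\lambda,P)$.

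The pair $(\lambda,P)$ meets all requirements of a stage-$i$ probe on the output tuple, except possibly the one on hubs. We prove the hub requirement for levels above $i$ in general, and for level $i$ when the tuple is local. This proves (b). It also proves (a), after deleting the level-$i$ equations from $P$ as in (P2).

Let $P_\mu$ be the sum of the sets $Q^{\mu'}$ over the subtree at $\mu$. The corresponding sum of the $\lambda^{\mu'}$ vanishes outside $S_\mu$. Hence:

> **(B1)** Every non-public bit of $\partial P_\mu$ belongs to a site of $S_\mu$.

An edge bit occurs in exactly two equations, so this implies:

> **(B2)** Take two adjacent equations in a gadget of level at least $i$. If neither is a site of $S_\mu$, then $P_\mu$ contains both or neither.

**Step 2: level $i$.** Fix a gadget $g$ of level $i$, and define a partial map $\psi:V(F)\to V(B)$. A vertex whose site is a hub of $g$ maps to that hub. A vertex whose site subdivides an edge between two hubs of $g$ maps to one end of that edge. Put

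$$C_\mu=\{v\in V(B):(g,v)\in P_\mu\}\setminus\psi(S_\mu).$$

Applying (B2) along subdivided edges gives (C1). For (C2), let $v\in C_\mu\setminus\psi(\beta_\mu)$. The hub $(g,v)$ is not a site of the bag, so it is not in $Q^\mu$. It thus belongs to $P_{\mu'}$ for some child $\mu'$, and $v\in C_{\mu'}$.

Since $F$ has no $T(b,b)$ minor, Proposition 2 yields:

> **(B3)** No $C_\mu$ contains $o$ or a child of $o$. In particular, if $(g,o)\in P_\mu$, then $g$ contains a site of $S_\mu$.

**Step 3: levels above $i$.** We show, from the leaves upwards, that every hub equation of $P_\mu$ above level $i$ is a site of $S_\mu$.

By induction and the definition of $Q^\mu$, each such hub is at least a site of $\beta_\mu$. It follows that every gadget above level $i$ that meets $P_\mu$ contains a site of $\beta_\mu$. Otherwise (B2) would put the whole gadget, hubs included, in $P_\mu$.

Suppose that a hub $(g,v)\in P_\mu$ above level $i$ is not a site of $S_\mu$. At least $m-t$ of its neighbours in $g$ are not sites of $\beta_\mu$. By (B2), all of these belong to $P_\mu$. Their keys are distinct and non-public, and each occurs in only one equation of $g$.

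By (B1), each of these keys occurs either in a site of $S_\mu$ or in a second equation of $P_\mu$. In both cases it occurs in another gadget $g'$, and $g'$ contains a site of $\beta_\mu$:

- in the first case this is immediate;
- in the second case, if $g'$ is above level $i$, it was shown above;
- in the second case, if $g'$ has level $i$, the key is its output, so the second equation is $(g',o)$ and (B3) applies.

There are at most $t$ such gadgets, and by (K) each shares at most one bit with $g$. Hence $m-t\le t$, a contradiction. At the root, this proves (a).

**Step 4: local tuples.** Let $\mu$ be the root, suppose that the output tuple is local, and fix a gadget $g$ of level $i$. The sites of the tuple in $g$ are contained in a single edge of $\Lambda$. Deleting them leaves $\Lambda$ connected, because $\Lambda$ is obtained by subdividing every edge of a 2-connected graph.

Suppose that $P$ contains a hub of $g$ other than these sites. By (B2), it then contains every equation of $g$ other than these sites. Since $|\psi(S_\mu)|\le t<m$, the set $C_\mu$ contains a child of $o$, contrary to (B3). The hub requirement therefore holds at level $i$ as well, which proves (b). ∎
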